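# The Curse of Dimensionality Returns for Two Ellipsoids

Claude

*Autonomous unpublished manuscript*

A ball can be approximated to accuracy $\varepsilon$ by thresholding a linear combination of polynomially many indicators of half-spaces, although a polytope needs exponentially many. We show that this advantage can be lost where two curved faces meet. For the product of two $n$-dimensional balls, the number of half-spaces required is $(1/\varepsilon)^{\Theta(\min\{n,\log(1/\varepsilon)\})}$, up to a factor polynomial in $n/\varepsilon$. The lower bound places no restriction on the weights, and it holds for single hidden layer classifiers with ReLU or any other piecewise polynomial activation. In fixed dimension, every smooth body needs only $O(1/\varepsilon)$ half-spaces, whereas for the intersection of two ellipsoids the exponent of $1/\varepsilon$ grows linearly with the least rank in the pencil of their quadratic forms. With equal weights, polytopes are optimal for the product of two balls, up to a factor depending only on $n$.

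## 1. INTRODUCTION

A polytope within $\varepsilon$ of the unit ball $B$ of $\mathbb R^d$ must have on the order of $\varepsilon^{-(d-1)/2}$ facets, and by Dudley [8] this many suffice for every convex body. Cheang and Barron [6] found that half-spaces are far more effective when they vote. Using sets of the form $\{z:\sum_j c_j1_{\{a_j\cdot z\ge b_j\}}\ge k\}$, they approximated balls and ellipsoids with $O(d^2/\varepsilon^2)$ half-spaces. Artstein-Avidan, Friedland and Milman [1] lowered the count to $O(d\varepsilon^{-2}\log(1/\varepsilon))$. Cheang and Barron raised the question of extending the method to other convex sets. We show that it already fails for the intersection of two ellipsoids.

Our lower bounds apply to a class larger than weighted votes. Consider

$$F(z)=p_0(z)+\sum_{j=1}^T p_j(z)\,1_{\{\ell_j(z)\ge0\}},\tag{1}$$

where the $\ell_j$ are nonconstant affine functions and the $p_j$ are arbitrary real polynomials of degree at most $s$. Weighted votes are the case $s=0$, and single hidden layer ReLU networks are included in $s=1$. For a compact set $K$, let $T_s(K,\varepsilon)$ be the least $T\ge1$ for which some $F$ of the form (1) satisfies

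$$K\subset\{F\ge0\}\subset K+\varepsilon B.\tag{2}$$

A double inclusion of this kind is how the Hausdorff bound of [6] is obtained.

For the product of two balls we prove that

$$\varepsilon^{\,1-cm}\le T_s(B^n\times B^n,\varepsilon)\le n^3\varepsilon^{-Cm},\qquad m=\min\{n,\log(1/\varepsilon)\},\tag{3}$$

where $c,C>0$ depend only on $s$. For fixed $n$ the exponent is thus proportional to the dimension, as it is for polytopes. At $\varepsilon=1/n$ the count is $n^{\Theta(\log n)}$. One more threshold layer, taking the conjunction of two votes, would make it polynomial.

The obstruction is local, and lies at the edge $|x|=|y|=1$. We show that a curved edge forces an exponent proportional to its rank, a quantity defined from the curvatures of the two faces. For the intersection of two generic crossing ellipsoids in $\mathbb R^d$ the exponent is therefore of order $d$, while for smooth bodies it is at most $1$.

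The depth separations of Eldan and Shamir [9], Daniely [7], Safran and Shamir [15], and Safran, Reichman and Valiant [14] concern the values of a network, while (2) constrains only its sign. The distinction matters, since the indicator of a ball is hard in the first sense [15] and easy in the second [6]. Brightwell, Kenyon and Paugam-Moisy [3] studied obstructions to representing polyhedral sets exactly by votes. Kong *et al.* [10] gave error bounds of order $1/T$ from below for Heaviside networks of any depth with $T$ first layer nodes.

The closest earlier results are Boolean. Minsky and Papert [11] showed that a conjunction of two majorities is not the sign of a polynomial of bounded degree. Sherstov [16] proved that the degree must be logarithmic, and Bun, Mande and Thaler [5] proved a corresponding sign-rank bound $n^{\Omega(\log n)}$. Degree and rank alone cannot explain (3) for fixed $n$, because a polynomial with only polylogarithmically many coefficients achieves (2) (see Section 6).

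The idea of the proof is as follows. Averaged over spheres, each term of (1) is very close to a polynomial in $|x|^2$ and $|y|^2$, and a polynomial of low degree cannot turn a sharp corner. With unrestricted weights, however, $F$ may be much smaller than the errors of these approximations. We show that along one of its own hyperplanes $F$ is not small. We cut away one side of that hyperplane and repeat. One facet of the resulting polyhedron must contain a small copy of the original problem, and there the averaging can be carried out.

## 2. SOME BACKGROUND AND FOUR LEMMAS

A network $\sum_{j\le T}c_j\phi(a_j\cdot z+b_j)+c_0$, where $\phi$ is piecewise polynomial with finitely many knots, has the form (1) with $O(T)$ terms. The form (1) is preserved under affine substitutions.

Throughout, $c$ and $C$ are positive constants depending only on $s$, which may change from line to line. We write $|V|$ for volume and $\operatorname{av}_Vf$ for the mean of $f$ over $V$. In $\mathbb R^n\times\mathbb R^n$, put

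$$M(u,v)=\{(x,y):|x|^2=1+u,\ |y|^2=1+v\}.$$

If $\xi$ is uniform on the unit sphere of $\mathbb R^n$, and $V$ is an affine subspace of codimension at least $j$, where $j\le n-2$, then

$$P\{\operatorname{dist}(\xi,V)\le t\}\le(t\sqrt n)^j.\tag{4}$$

Indeed, the projection of $\xi$ on $j$ dimensions has density at most $(n/2\pi)^{j/2}$, and a ball of radius $t$ there has volume at most $(2t)^j$.

For upper bounds we use the following observation. Suppose a cube contains $K$ in its interior, that $f\ge0$ on $K$, and that $f\le-3\eta<0$ on the part of the cube outside $K+\varepsilon B$. If $F$ has the form (1) with $s=0$, and $|F-f|\le\eta$ on the cube, then

$$T_0(K,\varepsilon)\le T+2d.\tag{5}$$

To see this, take $F+\eta$ and exclude the outside of the cube by $2d$ half-spaces with large negative weights.

An *atom* is a polynomial of degree at most $s$ multiplied by a bounded Borel function of two affine forms. The first lemma replaces a bound on the weights. It is proved in Appendix A.

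**LEMMA 1.** *Let $F$ have the form (1) on $\mathbb R^d$, $d\ge3$, with $N\ge1$ hyperplanes $H_j=\{\ell_j=0\}$, and let $0<\delta\le1$. There are a number $\Lambda\ge0$, an index $j$, and a convex body $Z\subset\delta B$ such that*

*(i) $F$ is almost everywhere equal to a sum of at most $2N$ atoms, each bounded in absolute value by $\Lambda$ on $4B$;*

*(ii) $\operatorname{av}_{z+Z}|F|\ge(\delta/(dN))^C\Lambda$ for every $z\in H_j\cap3B$.*

A *tangent disc of scale $\rho$* in $\mathbb R^n$ is a set $\{x_0+\rho w:w\in E,\ |w|\le2\}$, where $|x_0|^2=1-\rho^2$ and $E$ is a subspace orthogonal to $x_0$. On such a disc,

$$|x_0+\rho w|^2-1=\rho^2(|w|^2-1).\tag{6}$$

The second lemma is proved in Appendix B.

**LEMMA 2.** *Let $k,N\ge1$ be integers and $n=3k+7$. There are $\beta,\rho\in(0,\frac14)$, with $\rho\ge n^{-C}N^{-6/k}$, for which the following holds. Let $\sigma$ be the uniform probability measure on $M(\beta,\beta)$, and let $P$ be an intersection of at most $N$ closed half-spaces with $\frac18\le\sigma(P)\le\frac12$. Then for one of the bounding hyperplanes $H$, the set $P\cap H$ contains a product of two tangent discs of scale $\rho$, each of dimension $2k+4$.*

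Next we average an atom over spheres. Reducing to polynomials by symmetry goes back to Minsky and Papert [11]; compare also Daniely [7].

**LEMMA 3.** *Let $f$ be an atom on $\mathbb R^{2k+4}\times\mathbb R^{2k+4}$ with $|f(x,y)|\le1$ for $|x|,|y|\le2$, and let $\bar f(u,v)$ be its mean over $M(u,v)$. If $\lambda\le1/(4k)$, then on $[-\lambda,\lambda]^2$ the function $(1+u)^{k+1}(1+v)^{k+1}\bar f(u,v)$ is within $Ck^2\lambda^k$ of a polynomial of degree at most $2k+s$.*

*Proof.* Choose orthonormal coordinates $x=(\xi,x')$ and $y=(\eta,y')$, with $\xi,\eta\in\mathbb R^2$, so that the two affine forms depend only on $(\xi,\eta)$. Average $f$ over rotations of $x'$ and of $y'$, and substitute $|x'|^2=1+u-|\xi|^2$ and $|y'|^2=1+v-|\eta|^2$. For each $(\xi,\eta)$ this gives a polynomial $q_{\xi,\eta}(u,v)$ of degree at most $s$. When $|\xi|^2,|\eta|^2\le2$, it is bounded by $1$ on $[1,3]^2$, and hence by $C$ on $[-1,1]^2$.

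On $M(u,v)$ the density of $\xi$ is $\frac{k+1}{\pi}(1+u)^{-k-1}(1+u-|\xi|^2)_+^k$. The function in the statement therefore equals

$$\frac{(k+1)^2}{\pi^2}\iint_{|\xi|^2,|\eta|^2\le2}q_{\xi,\eta}(u,v)\,(1+u-|\xi|^2)_+^k\,(1+v-|\eta|^2)_+^k\,d\xi\,d\eta .$$

Each truncated power is at most $2$. It differs by at most $\lambda^k$ from its Taylor polynomial of degree $k-1$ in $u$ or $v$, since its $(k-1)$st derivative has Lipschitz constant $k!$. Substituting these Taylor polynomials proves the lemma. ∎

The last lemma is a continuous form of Sherstov's degree bound [16]. We give a short proof from a theorem of Passare and Rullgård [13]: for a nonzero polynomial $\Pi$ in two variables, the set

$$\{(\log|z_1|,\log|z_2|):z_1,z_2\in\mathbb C\setminus\{0\},\ \Pi(z_1,z_2)=0\},$$

called its amoeba, has area at most $\pi^2$ times the area of its Newton polygon.

**LEMMA 4.** *Let $\Pi$ be a real polynomial of degree at most $D$, and let $a,h>0$. Suppose that on the set $a\le|u|,|v|\le h$ it is positive when $u,v<0$ and negative otherwise. Then $h\le e^{3D}a$.*

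*Proof.* We may assume $h>a$. Fix $u,v\in[a,h]$, and suppose $\Pi$ has no zero with $|z_1|=u$ and $|z_2|=v$. Then

$$\Pi(ue^{i\alpha},ve^{i\beta})=\exp\big(i(j\alpha+l\beta)+\varphi(\alpha,\beta)\big),$$

with integers $j,l$ and a continuous doubly periodic $\varphi$. As $\Pi$ is real, $\varphi(-\alpha,-\beta)-\overline{\varphi(\alpha,\beta)}$ takes values in $2\pi i\mathbb Z$, and so is constant. For $\alpha,\beta\in\{0,\pi\}$ it equals $2i\operatorname{Im}\varphi(\alpha,\beta)$. Hence $e^\varphi$ is real and has the same sign at these four points. The product of the four numbers $\Pi(\pm u,\pm v)$ is then positive, whereas by hypothesis it is negative.

Thus the amoeba contains $[\log a,\log h]^2$, and $\log^2(h/a)\le\pi^2D^2/2$. ∎

## 3. REDUCING THE NETWORK TO A POLYNOMIAL

Given $F$ and $\varepsilon$, let $A_+$ be the set of $(u,v)$ such that $F\ge0$ throughout $M(u,v)+\varepsilon B$. Let $A_-$ be the set of $(u,v)$ such that $F<0$ throughout $M(u,v)+\varepsilon B$.

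**THEOREM 1.** *Let $k\ge1$, $n=3k+7$ and $0<\varepsilon\le1$. Let $F$ have the form (1) on $\mathbb R^n\times\mathbb R^n$, with $T\ge1$. There is a real polynomial of degree at most $2k+s$ that is positive on $A_+\cap[-h,h]^2$ and negative on $A_-\cap[-h,h]^2$, where*

$$h=n^{-C}(\varepsilon/T)^{C/k}.\tag{7}$$

*Proof.* Replacing $\varepsilon$ by $\varepsilon/(4n)$ only enlarges $A_\pm$, so we may assume $\varepsilon\le1/(4n)$. Add to (1) a term with coefficient zero whose hyperplane passes through the origin. Put

$$N=T+1,\qquad\delta=\frac{\varepsilon}{2N+1},\qquad\delta_i=2(N+1-i)\delta,\qquad Q=\frac{2nN}{\delta},$$

and take $\rho$ and $\sigma$ from Lemma 2.

We remove the hyperplanes one at a time, starting with $F_0=F$ and $P_0=\mathbb R^{2n}$. At step $i$, apply Lemma 1 to $F_{i-1}$, obtaining a hyperplane $H_i$, a body $Z_i$ and a number $\Lambda_i$. Let $d_i$ be the signed distance to $H_i$, with the sign chosen to maximize the $\sigma$-measure of

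$$P_i=P_{i-1}\cap\{d_i\ge\delta_i\}.$$

Obtain $F_i$ from $F_{i-1}$ by replacing the selected indicator with its constant value on $\{d_i>0\}$. This leaves one hyperplane fewer.

Stop at the first $j$ with $\sigma(P_j)\le\frac12$. This happens no later than when the hyperplane through the origin is selected. One of the two components of the unit normal of $H_j$ has length at least $1/\sqrt2$, so (4) gives $\sigma\{|d_j|<\delta_j\}\le\varepsilon\sqrt{2n}\le\frac14$. Consequently $\sigma(P_j)\ge\frac12(\frac12-\frac14)=\frac18$.

By Lemma 2, there are an $i\le j$ and a product $D$ of two tangent discs with

$$D\subset P_j\cap\{d_i=\delta_i\}.$$

Put $Z=Z_i-\delta_i\nabla d_i$, so that $Z\subset(\delta_i+\delta)B\subset\varepsilon B$. For $l<i$ we have $d_l\ge\delta_l-\delta_i-\delta>0$ on $D+Z$. Hence $F=F_{i-1}$ on $D+Z$, which is a subset of $4B$. Define

$$G(z)=\operatorname{av}_{z+Z}F,\qquad z\in D.$$

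Suppose $z\in D\cap M(u,v)$ with $(u,v)\in A_\pm$. Then $F$ does not change sign on $z+Z$, and $z-\delta_i\nabla d_i\in H_i\cap3B$. Lemma 1(ii) gives

$$\pm G(z)=\operatorname{av}_{z+Z}|F_{i-1}|\ge Q^{-C}\Lambda_i.\tag{8}$$

Let $g(u,v)$ be $(1+u)^{k+1}(1+v)^{k+1}$ times the mean of $G$ over $D\cap M(\rho^2u,\rho^2v)$. For $|u|,|v|\le\lambda\le1/(4k)$ the prefactor is at least $\frac14$, so by (8),

$$\pm g(u,v)\ge\tfrac14Q^{-C}\Lambda_i\qquad\text{if }(\rho^2u,\rho^2v)\in A_\pm.\tag{9}$$

By Lemma 1(i), $G$ is a sum of at most $2N$ averages of translated atoms, each bounded by $\Lambda_i$ on $D$. In view of (6), Lemma 3 applies to each translate in the coordinates $w$ of the discs. Averaging the resulting polynomials, we find that $g$ is within $CNk^2\lambda^k\Lambda_i$ of a polynomial $\Pi$ of degree at most $2k+s$.

Take $\lambda=Q^{-C'/k}/(4k)$, with $C'$ large in terms of $s$. If $\Lambda_i>0$, the error is smaller than the right side of (9). Then $\Pi(u/\rho^2,v/\rho^2)$ has the required signs for $|u|,|v|\le\lambda\rho^2$. If $\Lambda_i=0$, then $G=0$, so $A_-$ misses that square and the constant $1$ will do. Finally, $\lambda\rho^2\ge n^{-C}(\varepsilon/T)^{C/k}$. ∎

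## 4. BOUNDS FOR THE PRODUCT OF TWO BALLS

**THEOREM 2.** *Let $n\ge1$, $0<\varepsilon\le\frac12$, $K=B^n\times B^n$ and $m=\min\{n,\log(1/\varepsilon)\}$. Then*

$$\varepsilon^{\,1-cm}\le T_s(K,\varepsilon)\le T_0(K,\varepsilon)\le n^3\varepsilon^{-Cm}.$$

*Proof.* Write $L=\log(1/\varepsilon)$. For the lower bound, let $k=\lfloor c_1m\rfloor$, where $c_1\le\frac1{10}$ is a small constant. If $k=0$, the bound is trivial for $c\le c_1$. Otherwise $3k+7\le n$, and we restrict an $F$ satisfying (2) to the first $3k+7$ coordinates of each factor.

Within $[-1,1]^2$, the set $A_+$ contains $\{u,v\le-9\varepsilon\}$, and $A_-$ contains $\{\max(u,v)\ge9\varepsilon\}$. Theorem 1 and Lemma 4 give $h\le9\varepsilon e^{3(2k+s)}$. By (7),

$$\frac Ck\,(\log T+L)\ge L-C'k\ge\frac L2,$$

if $c_1$ is small enough. Since $k\ge c_1m/2$, the lower bound follows.

We give two constructions for the upper bound. First, a $(\sqrt\varepsilon/2)$-net on the sphere yields a polytope between $B^n$ and $(1+\varepsilon/2)B^n$ with at most $(5/\sqrt\varepsilon)^n$ facets. Using it in both factors gives $T_0\le\varepsilon^{-Cn}$.

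The second construction uses Newman's polynomial [12], as in Beigel, Reingold and Spielman [2]. Put

$$\gamma=\varepsilon/8,\qquad J=\lceil\log_2(1/\gamma)\rceil,\qquad p(t)=\prod_{j=0}^J(t+2^{-j})^2.$$

For $t\ge0$ we have $p(-t)\le p(t)$. For $\gamma\le t\le1$ we have $p(-t)\le p(t)/9$, because some $j\le J$ has $2^{-j}\le t\le2^{1-j}$. Set $\theta=e^{-(1+\varepsilon/2)^2/2}$, $\alpha=e^{-|x|^2/2}-\theta$, $\beta=e^{-|y|^2/2}-\theta$, and

$$\Psi=p(\alpha)p(\beta)-p(-\alpha)p(\beta)-p(\alpha)p(-\beta).\tag{10}$$

On $K$ both $\alpha$ and $\beta$ lie in $[\gamma,1]$, so $\Psi\ge\frac79\gamma^{4J+4}=:3\eta$. Outside $K+\varepsilon B$ one of them is negative, so $\Psi\le0$.

Now $\Psi$ is a linear combination of the Gaussians $e^{-(i|x|^2+j|y|^2)/2}$, $0\le i,j\le2J+2$, and the absolute values of the coefficients sum to at most $3^{4J+5}$. By [6, (15)], on a ball of radius $R$ in $\mathbb R^d$ the function $e^{-|z|^2/2}$ is uniformly within $CRd/\sqrt N$ of a constant plus a linear combination of $2N$ indicators of half-spaces. Apply this to each Gaussian after a linear substitution, with $d=2n$ and $R^2=8n(2J+2)$. It approximates $\Psi$ within $\eta$ on $[-2,2]^{2n}$, using at most $n^3e^{CL^2}$ half-spaces. Then (5), with $f=\Psi-3\eta$, gives $T_0\le n^3\varepsilon^{-CL}$. ∎

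The lower bound also holds for the intersection of the ellipsoids $|x|^2+2|y|^2\le3$ and $2|x|^2+|y|^2\le3$. The proof is the same, with Lemma 4 applied in the variables $u+2v$ and $2u+v$.

## 5. ELLIPSOID INTERSECTIONS AND OTHER EDGES

In this section $K\subset\mathbb R^d$ is fixed, and constants implied by $O(\cdot)$ may depend on $K$. We first record, for contrast, what happens when there is no edge. Rates of this kind for very smooth functions are known; see Siegel and Xu [17].

**PROPOSITION 1.** *If $K=\{f\ge0\}$ is compact, $f\in C^\infty$, and $\nabla f\ne0$ where $f=0$, then $T_0(K,\varepsilon)=O(1/\varepsilon)$.*

*Proof.* On a large cube, $f\le-a\varepsilon$ outside $K+\varepsilon B$, for some $a>0$. Expand a smooth periodic extension of $f$ in a real Fourier series. Each term is a function of one linear form. Let $v_\omega$ be its total variation over the range of that form on the cube. By smoothness, $S=\sum\sqrt{v_\omega}<\infty$.

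A continuous function of variation $v$ is within $v/(j+1)$ of a step function with $j$ jumps. Give the term $\omega$ exactly $\lfloor N\sqrt{v_\omega}\rfloor$ jumps. This uses at most $NS$ half-spaces and has error at most $S/N$. Now apply (5). ∎

Suppose that near a point $z_0$ we have $K=\{f_1\le0,\ f_2\le0\}$, where $f_1,f_2\in C^3$ vanish at $z_0$ and have independent gradients there. Let $A_1,A_2$ be the quadratic terms of their Taylor expansions, restricted to the orthogonal complement of the two gradients. If $A_1$ is positive definite, we say that $K$ has a *curved edge of rank*

$$r=\min_{\lambda\in\mathbb R}\operatorname{rank}(A_2-\lambda A_1).$$

**THEOREM 3.** *If a compact set $K$ has a curved edge of rank $r$, then $T_s(K,\varepsilon)\ge\varepsilon^{\,1-cr}$ for all sufficiently small $\varepsilon$.*

*Proof.* We may assume $r\ge40$. Put $k=\lfloor r/40\rfloor$ and $n=3k+7$, so that $4n\le r$. Let $e_1,\dots,e_D$, where $D=d-2$, be an $A_1$-orthonormal eigenbasis for $A_2$, with eigenvalues $\lambda_1\le\dots\le\lambda_D$. Set $\mu=\lambda_n$ and $\nu=\lambda_{D+1-n}$. Then $\mu<\nu$, for otherwise $A_2-\mu A_1$ would have rank less than $2n$.

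For each $j\le n$, the span of $e_j$ and $e_{n+j}$ contains a vector with $A_1=1$ and $A_2=\mu$. The span of $e_{D+1-j}$ and $e_{D+1-n-j}$ contains one with $A_1=1$ and $A_2=\nu$. These $2n$ vectors are orthogonal for both forms. They define a linear map $U$ on $\mathbb R^n\times\mathbb R^n$ with

$$A_1(U(x,y))=|x|^2+|y|^2,\qquad A_2(U(x,y))=\mu|x|^2+\nu|y|^2.$$

Choose $w$ with $\nabla f_1(z_0)\cdot w=2$ and $\nabla f_2(z_0)\cdot w=\mu+\nu$. Put $\tau=\varepsilon^{1/3}$ and $\Phi(z)=z_0+\tau Uz-\tau^2w$. For $|u|,|v|\le1$ and $z\in M(u,v)+\tau B$, Taylor's formula gives

$$f_1(\Phi(z))=\tau^2u'+O(\tau^3),\qquad f_2(\Phi(z))=\tau^2v'+O(\tau^3),$$

where $u'=u+v$ and $v'=\mu u+\nu v$. Also, near $z_0$, both $f_i$ are at most $O(\tau^3)$ on $K+\varepsilon B$.

Let $F$ satisfy (2), and apply Theorem 1 to $F\circ\Phi$ with $\tau$ in place of $\varepsilon$. For some $a$ depending on $K$, and within $[-1,1]^2$, the set $A_+$ contains $\{u',v'\le-a\tau\}$ and $A_-$ contains $\{\max(u',v')\ge a\tau\}$. Lemma 4 in the variables $u',v'$ yields $(\tau/T)^{C/k}=O(\tau)$. Thus $T\ge a'\varepsilon^{1/3-k/(3C)}$ for some $a'>0$, and $k\ge r/80$ completes the proof. ∎

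For two ellipsoids, the rank governs the exponent from above as well.

**COROLLARY 1.** *Let $K$ be the intersection of two ellipsoids $(z-z_i)'M_i(z-z_i)\le1$ whose boundaries cross transversally at some point, and let $r=\min_\lambda\operatorname{rank}(M_2-\lambda M_1)$. For all sufficiently small $\varepsilon$,*

$$\varepsilon^{\,2-cr}\le T_s(K,\varepsilon)\le\varepsilon^{-2r-5}.$$

*Proof.* Restriction to a subspace of codimension two lowers the rank of a quadratic form by at most four. Theorem 3, with $c\le\frac14$, therefore gives the lower bound.

For the upper bound, let $Q_i(z)=(z-z_i)'M_i(z-z_i)-1$. A minimizing $\lambda$ is an eigenvalue of $M_1^{-1}M_2$, so it is positive. Then $K=\{g\le0\}$, where

$$g=\max(\lambda Q_1,Q_2)=\lambda Q_1+(Q_2-\lambda Q_1)_+.$$

Since $g$ is convex and somewhere negative, $g\ge a\varepsilon$ outside $K+\varepsilon B$, for some $a>0$. By (5), it suffices to approximate $g$ on a cube to within $a\varepsilon/3$.

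The term $\lambda Q_1$ is a sum of $d$ univariate quadratics, and needs $O(1/\varepsilon)$ jumps. The other term is a locally Lipschitz function of at most $r+1$ linear forms. By Jackson's theorem, it is within $a\varepsilon/9$ of a sum of $O(\varepsilon^{-r-1})$ sinusoids, each of variation $O(1/\varepsilon)$ on the cube. Giving each sinusoid $O(\varepsilon^{-r-3})$ jumps attains the required accuracy with $O(\varepsilon^{-2r-4})$ half-spaces. ∎

A generic pair of ellipsoids has $r=d-1$, while two Euclidean balls in the same space have $r=0$.

## 6. REMARKS

If in (10) we take $\alpha=((1+\varepsilon/2)^2-|x|^2)/2$, and $\beta$ similarly, then $\Psi-\eta$ is a polynomial of degree $O(\log(1/\varepsilon))$ satisfying (2). So the product of two balls has a very short description, and the lower bound in fixed dimension depends on the degree $s$ staying bounded as $\varepsilon\to0$.

The proofs use the sign of $F$ in thin neighborhoods of its hyperplanes. For this reason they need the inclusions (2), and give no lower bound for the volume of the symmetric difference or for Boolean inputs.

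The constant $c$ in Theorem 2 is small, and we have not determined the exact exponent for unrestricted weights. We conjecture that $T_0(B^n\times B^n,\varepsilon)=\varepsilon^{-(n-1)/2+o(1)}$ for fixed $n$. The next section proves the corresponding statement for polynomially bounded integer weights.

## 7. SHARP BOUNDS FOR INTEGER WEIGHTS

By [8], a product of two polytopes approximates $B^n\times B^n$ with $O(\varepsilon^{-(n-1)/2})$ half-spaces. Part (a) below shows that no rule of the form "at least $k$ tests passed out of $T$" does better, up to a factor depending on $n$.

**THEOREM 4.** *Fix $n\ge2$. Let $F=c_0+\sum_{j=1}^Tc_j1_{\{\ell_j\ge0\}}$ satisfy (2) for $K=B^n\times B^n$ and $\varepsilon\le\frac12$, where $c_1,\dots,c_T$ are integers. Put $W=\sum_{j\ge1}|c_j|$.*

*(a) $W\ge a_n\varepsilon^{-(n-1)/2}$, where $a_n>0$ depends only on $n$.*

*(b) If $W\le\varepsilon^{-A}$ for a fixed $A$, then $T\ge\varepsilon^{-(n-1)/2+o(1)}$ as $\varepsilon\to0$.*

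*Proof.* We may assume $\varepsilon$ is small. Without changing $\{F\ge0\}$, take $c_0\in\frac12+\mathbb Z$. Then $|F|\ge\frac12$, and $|c_0|\le W$ because $F$ changes sign.

(a) Let $\psi_u(\xi)$ equal $(1+u-\xi^2)^{(n-3)/2}$ where $\xi^2<1+u$, and zero elsewhere. Up to a common positive factor, bounded above and below for $|u|,|v|\le\frac14$, the mean of each indicator over $M(u,v)$ is

$$\iint\chi(\xi,\eta)\,\psi_u(\xi)\,\psi_v(\eta)\,d\xi\,d\eta,$$

with $0\le\chi\le1$ independent of $u,v$. The constant term corresponds to $\chi=1$.

For $|u|\le\lambda\le\frac14$, replace $\psi_u(\xi)$ by its Taylor polynomial of degree $n$ in $u$ where $1-\xi^2\ge2\lambda$, and by zero elsewhere. On the first region the pointwise error is $O(\lambda^{n+1}(1-\xi^2)^{(n-3)/2-n-1})$. On each region the integrated error is $O(\lambda^{(n-1)/2})$.

Hence, if $W\lambda^{(n-1)/2}$ is less than a small constant depending on $n$, a polynomial of degree at most $2n$ satisfies the hypothesis of Lemma 4 with $a=9\varepsilon$ and $h=\lambda$. This is impossible for $\lambda=9e^{7n}\varepsilon$.

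(b) Fix $0<\eta<\frac14$, and suppose $T\le\varepsilon^{-(n-1)(1/2-2\eta)}$. Write $\nabla\ell_j=(a_j,b_j)$. Summing the measures of spherical caps, we find unit vectors $x_0,y_0$ and a number $\kappa$ of order $\varepsilon^{1/2-2\eta}$ such that every $(a_j,b_j)$ keeps at least a fraction $\kappa$ of its length under projection onto $E=x_0^\perp\times y_0^\perp$. Let

$$G(u,v)=\int_EF\Big(\big((1+u)x_0,(1+v)y_0\big)+\sqrt\varepsilon\,w\Big)\,\omega(w)\,dw,$$

where $\omega$ is a fixed smooth radial probability density supported in the unit ball.

Each indicator contributes a fixed smooth distribution function, composed with an affine function of $(u,v)$ of slope at most $1/(\kappa\sqrt\varepsilon)$. So the $k$th derivatives of $G$ are $O(W\varepsilon^{-(1-2\eta)k})$. For $|u|,|v|\le\varepsilon^{1-\eta}$, the Taylor polynomial of degree $k-1$ thus has error $O(\varepsilon^{\eta k-A})$, which tends to zero for a fixed $k>A/\eta$.

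On that square, $G\ge\frac12$ when $u,v\le-2\varepsilon$, and $G\le-\frac12$ when $\max(u,v)\ge2\varepsilon$. Lemma 4 gives $\varepsilon^{-\eta}\le2e^{3k}$, which fails for small $\varepsilon$. ∎

## APPENDIX A

We prove Lemma 1. Put $Q=dN/\delta$, and write $a\succeq b$ for $a\ge Q^{-C}b$.

We need two facts about a polynomial $p$ of degree at most $q$ on a convex body $V\subset\mathbb R^d$. For measurable $E\subset V$, the inequality of Brudnyi and Ganzburg [4] gives

$$\sup_V|p|\le\big(4d\,|V|/|E|\big)^q\sup_E|p|.\tag{11}$$

Applying this to the part of $E$ where $|p|\le2\operatorname{av}_E|p|$ shows that $\operatorname{av}_E|p|\succeq\sup_V|p|$ whenever $|E|\succeq|V|$ and $q\le s$. If $V=z+Z$ with $Z=-Z$, Chebyshev's inequality on lines through $z$ gives

$$\sup_{z+\lambda Z}|p|\le(2\lambda)^q\sup_V|p|,\qquad\lambda\ge1.\tag{12}$$

If some $H_j$ misses $3B$, then (ii) is vacuous for that $j$, and (i) holds with $\Lambda$ large. So assume that all the $H_j$ meet $3B$.

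By (4), some unit vector has inner product at least $1/(2N\sqrt d)$ in absolute value with every unit normal. Take it as the last axis, and write $z=(\zeta,t)$. Each $H_j$ is then a graph $t=g_j(\zeta)$ with $|\nabla g_j|\le2Q$ and $\|g_j\|\le15Q$, where $\|g\|=\sup_{|\zeta|\le4}|g(\zeta)|$. After renaming the polynomials,

$$F=p_0+\sum_jp_j1_{\{t>g_j(\zeta)\}}\qquad\text{almost everywhere.}$$

Put $\theta_0=\delta/(4Q)$. For $0<\theta\le\theta_0$, let

$$Z(j,\theta)=\{(\zeta,t):|\zeta|\le\theta_0,\ |t-\nabla g_j\cdot\zeta|\le N\theta\}\subset\delta B.$$

If $z\in H_j\cap3B$ and $z^*=(\zeta^*,t^*)\in4B$, then

$$z^*\in z+Q^CZ(j,\theta)\quad\text{provided that}\quad\theta=\theta_0\ \text{ or }\ |t^*-g_j(\zeta^*)|\le N\theta.\tag{13}$$

*The atoms.* We group the hyperplanes by single linkage. For $0<\theta\le\theta_0$, join $i$ and $l$ when $\|g_i-g_l\|<\theta$. A *cluster* is a connected component of this graph for some such $\theta$. Clusters are nested or disjoint, so there are at most $2N-1$ of them.

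For a cluster $I$, put $p_I=\sum_{i\in I}p_i$ and $\chi_I=1_{\{t>g_{\min I}(\zeta)\}}$. Let $I'$ be the smallest cluster strictly containing $I$, with $\chi_{I'}=0$ if there is none. The sum of $\chi_I-\chi_{I'}$ over the clusters containing $i$ telescopes to $1_{\{t>g_i\}}$. Hence

$$F=p_0+\sum_Ip_I\,(\chi_I-\chi_{I'}).\tag{14}$$

Let $\Lambda'$ be the largest sup norm on $4B$ of a term of the sum, and put $\Lambda=\max(\Lambda',\sup_{4B}|p_0|)$. This proves (i). For (ii) we may assume $\Lambda>0$.

*The case in which $p_0$ dominates.* Suppose $\Lambda'\le Q^{-C_1}\Lambda$. Take $j=1$ and $Z=Z(1,\theta_0)$. By (11)–(13), $\operatorname{av}_{z+Z}|p_0|\ge Q^{-C}\Lambda$ for $z\in H_1\cap3B$, with $C$ independent of $C_1$. The other terms of (14) total at most $2N\Lambda'$. So (ii) holds once $C_1$ is fixed large enough in terms of $s$.

*The remaining case.* Now $\Lambda'\succeq\Lambda$. Choose a cluster $I$ and a point $z^*\in4B$ with $|p_I(z^*)|\succeq\Lambda$ and $\chi_I(z^*)\ne\chi_{I'}(z^*)$. Put

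$$j=\min I,\qquad\theta=\min\Big(\theta_0,\ \min_{i\in I,\,l\notin I}\|g_i-g_l\|\Big),\qquad Z=Z(j,\theta).$$

The cluster $I$ has diameter at most $(N-1)\theta$. If $\theta<\theta_0$, then $I'$ is the component containing $I$ at all levels slightly above $\theta$, so it too has diameter at most $(N-1)\theta$. In that case $z^*$ lies between the graphs of $g_j$ and $g_{\min I'}$. Thus (13) applies whether or not $\theta=\theta_0$.

Fix $z\in H_j\cap3B$ and put $V=z+Z$. By (12) and (13),

$$\sup_V|p_I|\succeq\Lambda.\tag{15}$$

Let $\Delta$ be the projection of $V$ on the $\zeta$-space, a ball of radius $\theta_0$. For $i\in I$ and $l\notin I$, (12) gives $\sup_\Delta|g_i-g_l|\succeq\theta$. By (11) with $q=1$, the set where $|g_i-g_l|\le\gamma\theta$ has relative measure at most $Q^C\gamma$ in $\Delta$. We can therefore choose $\gamma\le1$, with $\gamma\succeq1$, so that all these differences exceed $\gamma\theta$ on a set $\Delta'$ filling at least half of $\Delta$.

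Fix $\zeta\in\Delta'$. The part of $V$ above $\zeta$ is a segment $\Sigma$ of length $2N\theta$, on which $F$ is piecewise polynomial with knots among the $g_i(\zeta)$. Let $U$ be the union of the open intervals of radius $\gamma\theta$ about the knots with $i\in I$. Then $U\subset\Sigma$, and $U$ contains no knot with index outside $I$.

Each component of $U$ begins and ends with an interval of length $\gamma\theta$ on which $F$ is a polynomial. The difference of these two polynomials is the sum of the $p_i$ whose knots lie in the component. Hence $p_I(\zeta,\cdot)$ is a signed sum of at most $2N$ polynomials, each agreeing with $F$ on a subinterval of $\Sigma$ of length $\gamma\theta$. By (11) in one dimension,

$$\operatorname{av}_\Sigma|F|\succeq\sup_\Sigma|p_I|.$$

Integrate over $\Delta'$, and let $V'$ be the part of $V$ above $\Delta'$. Using (11) and (15),

$$\operatorname{av}_V|F|\succeq\operatorname{av}_{V'}|p_I|\succeq\sup_V|p_I|\succeq\Lambda .\qquad∎$$

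## APPENDIX B

We prove Lemma 2, with

$$t=\frac{N^{-1/k}}{100n},\qquad b=\frac{t^2}n,\qquad\beta=\frac{b^2}4,\qquad\rho=\frac{b^3}{40},\qquad R=\sqrt{1+\beta}.$$

*A large facet.* Draw $(x,y)$ and $(x',y')$ independently from $\sigma$. Join them by a path that first moves $x$ to $x'$, and then $y$ to $y'$, along shortest arcs. With probability $\sigma(P)(1-\sigma(P))>\frac1{10}$, the path starts in $P$ and ends outside it. So for some bounding hyperplane $H$, the path meets $P\cap H$ with probability at least $1/(10N)$.

Choose unit vectors $a,a'$ such that the equation of $H$ involves only $a\cdot x$ and $a'\cdot y$. Let $\nu(A)$ be the expected number of points of $A\cap H$ on the path. Almost surely each of the two arcs meets $H$ at most twice, so $\nu$ has mass at most $4$. It is invariant under the group $O(a^\perp)\times O(a'^\perp)$, and $\nu(P\cap H)\ge1/(10N)$.

Let $\Omega$ be the set where $\operatorname{dist}(x,\mathbb Ra)\le Rt$ or $\operatorname{dist}(y,\mathbb Ra')\le Rt$. Place $\lceil\pi/t\rceil+1\le5/t$ equally spaced points on each arc. Every point of the arc is within $Rt$ of one of them, and each of them is uniformly distributed on its sphere. By (4),

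$$\nu(\Omega)\le4\cdot2\cdot\frac5t\,(2t\sqrt n)^{k+3}\le\frac1{20N}.$$

By invariance, there is an orbit $S_1\times S_2$ outside $\Omega$ in which $P\cap H$ has relative measure at least $1/(80N)$. Each $S_i$ is a sphere of radius greater than $t$ in a hyperplane of $\mathbb R^n$.

*A product inside the facet.* The points of $P\cap H$ in this orbit whose $x$-fiber has relative measure less than $1/(240N)$ form a set of relative measure at most $1/(240N)$. The same holds for $y$-fibers. So there is a point $(x_*,y_*)\in P\cap H$ in the orbit for which both

$$X=\{x\in S_1:(x,y_*)\in P\cap H\},\qquad Y=\{y\in S_2:(x_*,y)\in P\cap H\}$$

have relative measure at least $1/(240N)$. By convexity,

$$P\cap H\supset\tfrac12(x_*+\operatorname{conv}X)\times\tfrac12(y_*+\operatorname{conv}Y).\tag{16}$$

It remains to find a tangent disc in each factor. We treat the first.

*The disc.* In the hyperplane of $S_1$, an affine subspace of dimension $2k+4$ has codimension $k+2$. By (4), the points of $S_1$ within $t^2$ of it have relative measure at most $(t\sqrt n)^{k+2}<1/(240N)$. Hence $X$ does not lie within $t^2$ of any such subspace.

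A $(2k+5)$-dimensional simplex of maximal volume with vertices in the compact set $X$ therefore has all its altitudes greater than $t^2$. It has at most $n$ vertices, so it contains a $(2k+5)$-dimensional ball of radius $b$ about its centroid $\bar x$. This ball lies in $RB^n$, so $|\bar x|^2\le R^2-b^2$.

Put $x_\theta=(1-\theta)x_*+\theta\bar x$. Then $|x_0|^2=1+\beta$, and by convexity

$$|x_{1/2}|^2\le R^2-b^2/2=1-\beta\le1-\rho^2.$$

Choose $\theta\in(0,\frac12]$ with $|x_\theta|^2=1-\rho^2$. Since

$$\beta\le|x_*|^2-|x_\theta|^2\le4R^2\theta\le5\theta,$$

we have $\theta b\ge2\rho$. The first factor in (16) contains $(1-\theta)x_*+\theta\operatorname{conv}X$, and hence a $(2k+5)$-dimensional ball of radius $2\rho$ about $x_\theta$. The directions in this ball orthogonal to $x_\theta$ contain a tangent disc of scale $\rho$ and dimension $2k+4$. ∎

## REFERENCES

1. S. Artstein-Avidan, O. Friedland, and V. Milman, Geometric applications of Chernoff-type estimates and a ZigZag approximation for balls, *Proc. Amer. Math. Soc.* **134** (2006), 1735–1742.
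2. R. Beigel, N. Reingold, and D. Spielman, PP is closed under intersection, *J. Comput. System Sci.* **50** (1995), 191–202.
3. G. Brightwell, C. Kenyon, and H. Paugam-Moisy, Multilayer neural networks: one or two hidden layers?, *in* "Advances in Neural Information Processing Systems 9," 1996.
4. Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR-Izv.* **7** (1973), 345–356.
5. M. Bun, N. S. Mande, and J. Thaler, Sign-rank can increase under intersection, arXiv:1903.00544, 2019.
6. G. H. L. Cheang and A. R. Barron, A better approximation for balls, *J. Approx. Theory* **104** (2000), 183–203.
7. A. Daniely, Depth separation for neural networks, *in* "Proc. Conference on Learning Theory," 2017.
8. R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* **10** (1974), 227–236.
9. R. Eldan and O. Shamir, The power of depth for feedforward neural networks, *in* "Proc. Conference on Learning Theory," 2016.
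10. I. Kong, J. Chen, S. Langer, and J. Schmidt-Hieber, On the expressivity of deep Heaviside networks, arXiv:2505.00110, 2025.
11. M. Minsky and S. Papert, "Perceptrons," MIT Press, Cambridge, MA, 1969.
12. D. J. Newman, Rational approximation to $|x|$, *Michigan Math. J.* **11** (1964), 11–14.
13. M. Passare and H. Rullgård, Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope, *Duke Math. J.* **121** (2004), 481–507.
14. I. Safran, D. Reichman, and P. Valiant, Depth separations in neural networks: separating the dimension from the accuracy, arXiv:2402.07248, 2024.
15. I. Safran and O. Shamir, Depth-width tradeoffs in approximating natural functions with neural networks, *in* "Proc. International Conference on Machine Learning," 2017.
16. A. A. Sherstov, The intersection of two halfspaces has high threshold degree, *SIAM J. Comput.* **42** (2013), 2329–2374.
17. J. W. Siegel and J. Xu, High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions, *Appl. Comput. Harmon. Anal.* **58** (2022), 1–26.
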